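\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\Max}{\operatorname{Max}}

\title{Conditional memory and runtime barriers for the enumeration of noisy additive biclusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Veroneze and Von Zuben showed that the $q$ maximal biclusters with nearly constant columns can be enumerated in time linear in $q$, up to a polynomial in the input size, and without a symbol table. This paper shows that, under established complexity hypotheses, both guarantees are lost once each row may carry an unknown offset. This is the additive model of biclustering with bounded noise. Unless the Pilipczuk--Wrochna space conjecture fails, no algorithm enumerates the maximal additive biclusters in output-polynomial time and polynomial memory, even with no size restriction. Whatever the memory, the exponent of $q$ in the runtime is at least $3/2$ under the 3-uniform hyperclique hypothesis. It is at least $2$ under the Strong Exponential Time Hypothesis if a minimum number of rows may be imposed. We also give an algorithm that uses a large table and runs in incremental polynomial time, for any minimum number of rows and with missing values. So the problem is tractable with a table and, under the conjecture, is not tractable without one.
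\end{abstract}

\section{Introduction}

An enumerative biclustering algorithm reports every maximal submatrix of a dataset that follows a chosen pattern. The output can be exponentially larger than the input, so its cost is measured by the input size $N$ and the number $q$ of biclusters reported. Following \cite{VBZ,VZ}, we ask such an algorithm to be:
\begin{enumerate}
\item Efficient: its runtime is $q\,N^{O(1)}$.
\item Complete: no maximal bicluster is missed.
\item Correct: every output follows the pattern.
\item Non-redundant: every output is maximal and appears once.
\end{enumerate}

For biclusters with nearly constant values on columns (CVC), RIn-Close\_CVC \cite{VBZ} meets these requirements with the help of a symbol table that grows with $q$. The main advance of Veroneze and Von Zuben \cite{VZ} was to remove this table. They also point out that more general patterns can be mined from CVC biclusters. This raises two questions. Does efficiency carry over to those patterns? And can the table always be removed?

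We study the closest generalization, in which the columns must be nearly constant after a suitable offset is subtracted from each row. Each entry is then a row effect plus a column effect plus bounded noise, as in the classical additive model \cite{MO}. We call these submatrices \emph{additive biclusters}. For them, under the hypotheses of Subsection~\ref{ss:hyp}, the answer to both questions is no.

\subsection{Contributions}

The parameter $minRow$ is the minimum number of rows of a reported bicluster, and $q$ counts only the biclusters that meet it. Algorithms are deterministic, and their output is write-only. Our main result concerns memory.

\begin{theorem}[Memory]\label{th:mem}
Suppose that the maximal additive biclusters can be enumerated in time $(qN)^{O(1)}$ with memory $N^{O(1)}$, even if only for integer matrices with no missing values, one common perturbation bound, and $minRow=1$. Then a longest common subsequence instance with $k$ strings and size $\nu$ can be decided in time $\nu^{O(k)}$ with memory $\nu^{O(1)}$. In particular, the Pilipczuk--Wrochna conjecture is false.
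\end{theorem}

Unlimited memory does not restore efficiency.

\begin{theorem}[Runtime]\label{th:time}
Let $\delta>0$, and consider matrices with no missing values and one common perturbation bound.
\begin{itemize}
\item[(a)] Under the 3-uniform hyperclique hypothesis, the maximal additive biclusters cannot be enumerated in time $q^{3/2-\delta}N^{O(1)}$, even for $minRow=1$.
\item[(b)] Under the Strong Exponential Time Hypothesis, they cannot be enumerated in time $q^{2-\delta}N^{O(1)}$ when $minRow$ equals the number of rows.
\end{itemize}
\end{theorem}

Theorem~\ref{th:mem} would say nothing about memory if output-polynomial time were impossible anyway. The third result shows that it is possible.

\begin{theorem}[Algorithm]\label{th:alg}
For every rational matrix, possibly with missing values, all per-column perturbation bounds, and every $minRow$ not exceeding the number of rows, the maximal additive biclusters have a complete, correct and non-redundant enumeration in time $q^8N^{O(1)}$. For every $t\le q$, the first $t$ biclusters are reported within time $t^8N^{O(1)}$.
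\end{theorem}

We know of no earlier natural enumeration problem that was shown to be solvable in output-polynomial time and, conditionally, to need superpolynomial memory for it.

\subsection{Structure of the paper}

Section~\ref{s:bic} gives the definitions and hypotheses, and Section~\ref{s:rel} discusses earlier work. Section~\ref{s:low} proves Theorems~\ref{th:mem} and~\ref{th:time}. Section~\ref{s:tools} develops the tools for our algorithm, which is presented and analyzed in Section~\ref{s:alg}. Section~\ref{s:end} lists what remains open.

\section{Biclustering}\label{s:bic}

Let $\mathbf A_{n\times m}$ be a matrix with row set $X$ and column set $Y=\{1,\dots,m\}$, taken to be disjoint. Column $j$ has a maximum perturbation $\epsilon_j\ge0$.

\begin{definition}[Additive bicluster]\label{d:add}
A pair $(I,J)$ with $I\subseteq X$ and $J\subseteq Y$ is an \emph{additive bicluster} if there are reals $\alpha_i$ and $\beta_j$ such that
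\[
|a_{ij}-\alpha_i-\beta_j|\le\epsilon_j/2\qquad\text{for all } i\in I,\ j\in J .
\]
It is \emph{maximal} if no row or column can be added to it.
\end{definition}

Requiring all $\alpha_i$ to be zero gives the CVC biclusters of \cite{VZ}.

\subsection{Biclusters and negative cycles}

Form a digraph on $V=X\cup Y$ with arc weights
\[
w(i,j)=\epsilon_j/2+a_{ij},\qquad w(j,i)=\epsilon_j/2-a_{ij}.
\]
Call $S\subseteq V$ \emph{feasible} if it induces no negative cycle. By Gallai's theorem (see \cite[Proposition~1]{BGMM}), a system of inequalities $\pi_v-\pi_u\le w(u,v)$ is solvable exactly when its digraph has no negative cycle. If the weights are integers, shortest-path distances give an integer solution. Taking $\pi_i=-\alpha_i$ and $\pi_j=\beta_j$, we see that $(I,J)$ is an additive bicluster if and only if $I\cup J$ is feasible.

A missing value can be barred from all biclusters, as in \cite{VZ}, by giving weight $-1$ to both of its arcs. It can instead be ignored by omitting both arcs. Theorem~\ref{th:alg} covers either choice.

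\begin{lemma}\label{l:embed}
Let $G$ be a bipartite digraph on $X\cup Y$ with integer weights and at most one arc between any two vertices. In polynomial time one can build an integer matrix with no missing values, and a common bound $\epsilon$, whose additive biclusters are the feasible sets of $G$.
\end{lemma}
\begin{proof}
Let $B\ge1$ bound the absolute weights and put $\epsilon=2B|V|$. Set $a_{ij}=w(i,j)-\epsilon/2$ if $(i,j)$ is an arc, $a_{ij}=\epsilon/2-w(j,i)$ if $(j,i)$ is an arc, and $a_{ij}=0$ otherwise. The digraph of this matrix contains $G$. Its other arcs have weight at least $B|V|$, so they lie on no negative cycle.
\end{proof}

\subsection{Complexity hypotheses}\label{ss:hyp}

\begin{itemize}
\item The longest common subsequence problem (LCS) asks whether $k$ given strings have a common subsequence of a given length. The \emph{Pilipczuk--Wrochna conjecture} \cite{PW} says that for no computable $f$ can instances of size $\nu$ be decided in time $\nu^{f(k)}$ with memory $f(k)\nu^{O(1)}$. It is also known as the Slice-wise Polynomial Space Conjecture \cite{BGNS}.
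\item The \emph{3-uniform hyperclique hypothesis} \cite{LVW} says that for no $d\ge4$ and $\delta>0$ can a $d$-clique in a 3-uniform hypergraph on $Q$ vertices be detected in time $O(Q^{d-\delta})$.
\item The \emph{Strong Exponential Time Hypothesis} (SETH) \cite{IP} says that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.
\end{itemize}

\section{Related works}\label{s:rel}

Veroneze et al.\ \cite{VBZ} enumerate noiseless additive biclusters efficiently. For noisy data they use the pCluster condition \cite{WWYY}, which bounds $|a_{ij}-a_{il}-a_{kj}+a_{kl}|$ by $\epsilon$ on every $2\times2$ submatrix, and their algorithm has no output-sensitive guarantee. A pCluster with bound $\epsilon$ is an additive bicluster with bound $\epsilon$: take one of its columns as $\alpha$. Conversely, an additive bicluster with bound $\epsilon$ is a pCluster with bound $2\epsilon$. The two notions differ, and our theorems concern Definition~\ref{d:add} only. The use of two-variable inequalities to fit a whole matrix in the maximum norm appears in \cite{GS}.

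Khachiyan et al.\ \cite{KBBEG} proved that the negative cycles of a digraph cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$. We list the maximal sets that avoid them. When all cycles are negative, these are the complements of minimal feedback vertex sets, which can be listed with polynomial delay \cite{SS}. Small sets hitting all negative cycles are studied in \cite{BGMM}. Our algorithm adds one column at a time, following the scheme of Lawler et al.\ \cite{LLR}. The new work lies in solving the subproblem created by each addition.

Capelli and Strozecki \cite{CS} study time and space in incremental enumeration, and separate polynomial delay from incremental polynomial time by padded satisfiability problems. Mary \cite{Mary}, building on Kobayashi et al.\ \cite{KKW}, proved under SETH that listing the minimal transversals of hypergraphs of dimension four needs essentially quadratic time in the output. Theorem~\ref{th:time}(b) shares their idea of covering all assignments by few solutions defined through algebraic labels. We realize it with difference constraints and Behrend's sphere argument \cite{Beh}. The sliding window in Theorem~\ref{th:time}(a) comes from the hyperclique-to-cycle reduction of \cite{LVW}. Table~\ref{t:cmp} compares the two types of biclusters.

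\begin{table}[htb]
\centering\small
\caption{Enumeration with a minimum number of rows. The negative entries are conditional.}\label{t:cmp}
\begin{tabular}{lcc}
\toprule
 & CVC \cite{VZ} & Additive \\
\midrule
Output-polynomial time & yes & yes (Theorem~\ref{th:alg})\\
Output-polynomial time and polynomial memory & yes & no (Theorem~\ref{th:mem})\\
Time linear in the number of biclusters & yes & no (Theorem~\ref{th:time})\\
\bottomrule
\end{tabular}
\end{table}

\section{Scalability limits}\label{s:low}

All our reductions end in the same way. The matrix built from a no-instance has at most $q_0$ maximal biclusters, for a known bound $q_0$. A bicluster of an easily recognized form exists exactly for the yes-instances. We run the enumerator for the time it is allowed on $q_0$ biclusters, inspecting and then discarding each output. We answer yes if it reports a bicluster of that form or runs out of time. We call this a \emph{clocked run}. Its counter needs only $O(\log(q_0N))$ bits.

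\subsection{Ring systems}

\begin{definition}[Ring system]
A \emph{ring system} of width $k\ge2$ and length $M\ge4k$ with $Q$ labels has cells $c\in\mathbb Z_M$. Cell $c$ has a finite nonempty domain $D_c$, a relation $E_c\subseteq D_c\times D_{c+1}$, and maps $\lambda_c,\mu_c$ from $D_c$ to the labels. The system is \emph{satisfiable} if there are $z_c\in D_c$ with
\[
(z_c,z_{c+1})\in E_c\quad\text{and}\quad\lambda_c(z_c)=\mu_{c+k}(z_{c+k})\qquad\text{for all } c .
\]
\end{definition}

We turn a ring system into a digraph. Each cell has two \emph{layers} $H_c$ and $T_c$, both copies of $D_c$. The $H$-layers are the columns and the $T$-layers are the rows. Vertices of $T_c$ are labeled by $\lambda_c$, and vertices of $H_c$ by $\mu_c$. Every arc has an \emph{advance} and a \emph{cost}, and its weight is its cost minus its advance.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Arcs & Pairs joined & Advance & Cost\\
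\midrule
step $H_c\to T_c$ & all & $1$ & $1$ for equal elements, else $0$\\
step $T_c\to H_{c+1}$ & all & $1$ & $1$ for pairs in $E_c$, else $0$\\
chord $T_c\to H_{c+k}$ & those with different labels & $2k-1$ & $0$\\
back arc $T_c\to H_{c-g}$, $1\le g<M-k$ & all & $-(2g+1)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Lemma~\ref{l:embed} applies to this digraph. The back arcs play no part in checking an assignment. Their purpose is to keep the number of maximal feasible sets small.

\begin{lemma}\label{l:ring}
The system is satisfiable if and only if some feasible set meets every layer. If it is unsatisfiable, there are at most $M^2\,3^{16k}\,Q^{k+1}$ maximal feasible sets.
\end{lemma}
\begin{proof}
(1) \emph{Satisfiability.} The copies of a satisfying assignment induce only steps of weight $0$ and back arcs of positive weight, so they form a feasible set. Conversely, take one vertex per layer from a feasible set. The cycle of steps through them is not negative, so all its arcs have cost $1$. A chord between two of these vertices would close a negative cycle with steps. Hence they describe a satisfying assignment.

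(2) \emph{Feasibility in the unsatisfiable case.} Assume from now on that the system is unsatisfiable. The advance of a closed walk is a multiple of $2M$. Call the walk \emph{winding} if this multiple is positive. We claim that a set is feasible exactly when it contains no winding closed walk.

Costs are nonnegative, so every negative cycle is winding. Conversely, suppose that a feasible set contains a winding closed walk, and take one with the fewest arcs. All vertices of an $H$-layer have the same out-neighbors, and all vertices of a $T$-layer have the same in-neighbors. If the walk visited a layer twice, exchanging successors or predecessors there would split it into two shorter closed walks, one of them winding. So it visits each layer at most once. By (1) it misses a layer. Its cost is therefore below $2M$ and its weight is negative, a contradiction.

Fix a maximal feasible set $S$. We now index cells by integers, read modulo $M$. An \emph{$(a,b)$-passage} is a walk in $S$ from $H_a$ to $T_b$ with advance at least $2(b-a)+1$. There cannot be both an $(a,b)$-passage and an $(a',b')$-passage with
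\begin{equation}\label{e:glue}
1\le b-a'<M-k\qquad\text{and}\qquad1\le b'-a-M<M-k ,
\end{equation}
because two back arcs would join them into a closed walk of advance at least $2M$.

(3) \emph{All vertices outside $S$ lie in $8k$ consecutive cells.} Let $x\notin S$ lie in cell $c$. Adding $x$ creates a winding cycle, which uses a step $H_c\to T_c$ incident with $x$. Removing both ends of that step leaves a path in $S$. Track its cell index as an integer, according to the advances. The index starts at $c+k$ or less, ends at $c+M-k$ or more, and grows by at most $k$ at a time. So the path contains an $(a,b)$-passage with
\[
c+k\le a<c+2k,\qquad c+M-2k<b\le c+M-k .
\]
The passages obtained from cells $c$ and $c'$ with $c+4k\le c'\le c+M-4k$ would satisfy \eqref{e:glue}. Thus every vertex outside $S$ is at cyclic distance less than $4k$ from cell $c$.

(4) \emph{Partly filled layers.} Call $c$ \emph{tight} if $S$ meets both $T_c$ and $H_{c+k}$, contains no chord between them, and omits some vertex of these two layers.

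Suppose that $S$ meets one of these two layers and omits a vertex $x$ of that same layer. Adding $x$ creates a winding cycle. It uses a chord at $x$, since otherwise $x$ could be replaced by a vertex of $S$ in its layer. In particular, $S$ meets both layers. If $S$ contained a chord between them, that chord could replace the one at $x$. So $c$ is tight. Moreover, deleting the chord from the cycle and replacing $x$ by a vertex of $S$ in its layer gives a $(c+k,c+M)$-passage. Every tight $c$ has such a passage.

For tight $c$, all vertices of $S$ in the two layers have the same label. Vertices with the same layer and label are interchangeable in winding walks. By maximality, $S$ therefore contains all vertices with that label in the two layers.

(5) \emph{Counting.} The passages of tight indices $c$ and $c'$ with $c+k<c'<c+M-k$ would satisfy \eqref{e:glue}. So the tight indices are pairwise within cyclic distance $k$. As $M>3k$, they lie among $k+1$ consecutive indices.

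To describe $S$, give the position of these $k+1$ indices and a label for each. Then give the position of the $8k$ cells of (3). For each of their layers, say whether $S$ contains all of it, none of it, or the vertices with the specified label. This gives the stated bound.
\end{proof}

\subsection{Memory usage}

\begin{proof}[Proof of Theorem~\ref{th:mem}]
Take nonempty strings $s_1,\dots,s_k$, with $k\ge2$, and a target length $\ell$. By appending a common suffix we may assume $\ell\ge4$. We may also assume that $\ell\le\nu$.

Build a ring system of width $k$ whose $M=k\ell$ cells are the pairs $(t,i)$, with $1\le t\le\ell$ and $1\le i\le k$, in lexicographic order. The domain of $(t,i)$ consists of the pairs $(p,p')$ with $0\le p<p'\le|s_i|$. They stand for the positions in $s_i$ of letters $t-1$ and $t$ of the subsequence. For $i<k$, the relation to the next cell requires the letters at the two positions $p'$ to be equal. For $i=k$ it allows all pairs. Put $\mu(p,p')=p$. Put $\lambda(p,p')=p'$ if $t<\ell$, and $\lambda(p,p')=0$ if $t=\ell$.

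This system is satisfiable exactly when a common subsequence of length $\ell$ exists. It has at most $\nu+1$ labels. Lemmas~\ref{l:embed} and~\ref{l:ring} give a matrix of size $\nu^{O(1)}$, with an exponent independent of $k$, and a bound $q_0=\nu^{O(k)}$. A clocked run, looking for a bicluster that meets every layer, takes time $\nu^{O(k)}$ and memory $\nu^{O(1)}$.
\end{proof}

\subsection{Runtime without size restrictions}

\begin{proof}[Proof of Theorem~\ref{th:time}(a)]
We may assume $\delta\le1$. Given a 3-uniform hypergraph on $Q$ vertices, we seek values for $d$ variables, indexed by $\mathbb Z_d$, such that any three values form an edge. Put $k=\lfloor2d/3\rfloor+1$. Any three indices lie in some window $s,\dots,s+k-1$, because one of their three cyclic gaps is at least $d/3$.

The ring has $d$ stages. Stage $s$ has $d^3$ rounds of $k$ cells each, and the cells of a round carry the variables $s,\dots,s+k-1$ in order. One more cell, carrying variable $s$, ends the stage. The cells that carry a given variable then form one chain, with consecutive members at distance exactly $k$.

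An element of a domain includes a value for the variable of its cell. If cells $c$ and $c+k$ carry the same variable, $\lambda_c$ and $\mu_{c+k}$ return that value. Otherwise they return the same constant.

Assign each triple of variables to a round of its own that contains all three. In that round, a domain element also includes values for the triple that form an edge. They must agree with the cell's own value when its variable belongs to the triple. The relations inside the round force these three values to be the same in all its cells. All other relations allow every pair.

The system is satisfiable exactly when there is a $d$-clique. For fixed $d$, its domains have size at most $Q^4$ and $q_0=O(Q^{2d/3+2})$. A clocked run takes time $O(Q^{d-2\delta d/3+C})$, where $C$ does not depend on $d$. For large $d$ this contradicts the hypothesis.
\end{proof}

\subsection{Runtime with a minimum number of rows}

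\begin{proof}[Proof of Theorem~\ref{th:time}(b)]
Assume $\delta\le1$. Take a $k$-CNF formula and a constant $d>k$. After adding $O(\sqrt\nu)$ variables, we may assume that it has $\nu=2dr^2$ variables. Split them into $d$ equal parts. Read an assignment to one part as a \emph{point} $(x,y)$ with $x,y\in\{0,\dots,2^r-1\}^r$. We try all $2^{O(\sqrt\nu)}$ ways of fixing $\|y\|^2$ in each part, and keep only points with the chosen norm.

(1) \emph{Lines.} Let $L=\binom dk$. A \emph{slope} is a vector $\sigma\in\{0,1\}^L$, also read as an integer in binary. A \emph{line} of slope $\sigma$ is a level set of $x+\sigma y$. Two distinct points lie on at most one line, and if they do, their $y$'s differ. Suppose that three points of a part are pairwise collinear, with slopes $\sigma^{12},\sigma^{23},\sigma^{31}$. Then
\[
(\sigma^{12}-\sigma^{31})y_1+(\sigma^{23}-\sigma^{12})y_2+(\sigma^{31}-\sigma^{23})y_3=0 .
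\]
Three distinct points on a sphere are affinely independent, so the slopes are equal. Hence pairwise collinear points lie on one line. Each part has $2^{r^2+O(r)}$ nonempty lines.

(2) \emph{The matrix.} Number the $k$-sets of parts $1,\dots,L$ and call them \emph{layers}. Assign each clause to a layer that contains its variables. A column is a pair $e=(j,z)$, where $z$ chooses a point $z_b$ for each part $b$ of layer $j$ and satisfies the clauses of that layer. We skip a choice of norms that leaves some layer without columns. For distinct columns $e=(j,z)$ and $e'=(j',z')$, impose the following constraints.
\begin{itemize}
\item[(i)] $|\beta_e-\beta_{e'}|\le1$, and $\beta_e=\beta_{e'}$ if $j=j'$.
\item[(ii)] $\beta_e-\beta_{e'}\le1/L$ if $j'=j+1$, and $\beta_e-\beta_{e'}\le1/L-1$ if $(j,j')=(L,1)$.
\item[(iii)] Let $b$ be a common part with $z_b\ne z'_b$. If the two points lie on a line of slope $\sigma$, then $\beta_e-\beta_{e'}=\sigma_j-\sigma_{j'}$. Otherwise, both $\beta_e-\beta_{e'}\le-1$ and $\beta_{e'}-\beta_e\le-1$.
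\end{itemize}
Write all of them as inequalities $\beta_e-\beta_{e'}\le c$ with $|c|\le1$. For each one, create a row with $c-2$ in column $e$, $2$ in column $e'$, and $0$ elsewhere. Put $\epsilon=4$.

A row admits an offset exactly when its entries minus $\beta$ have range at most $4$. On the columns $e,e'$ this enforces the row's inequality. Every other ordered difference of its entries is at most $3$, which is harmless under (i). So $(X,J)$ is an additive bicluster exactly when the constraints inside $J$ are solvable.

(3) \emph{Sets that meet every layer.} A satisfying assignment with the chosen norms gives one column per layer, and $\beta_{(j,z)}=-j/L$ solves their constraints. Conversely, take one column per layer from a solvable set. The inequalities (ii) sum to $0\le0$, so they are all equalities. No two of the $\beta$'s then differ by an integer. Thus (iii) never applies, and the columns agree on a satisfying assignment.

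(4) \emph{Sets that miss a layer.} Let $J$ be a maximal solvable set that misses a layer. By (i), its constraints have one unknown per layer met. A cycle of these constraints has weight an integer plus $t/L$, where $t<L$ counts its constraints of type (ii). Rounding the right-hand sides down therefore creates no negative cycle. So there is an integer solution, and by (i) we may take it to be a vector $\pi\in\{0,1\}^L$.

For each part $b$, the points occurring in $J$ are pairwise collinear. Choose a line through all of them, with slope $\pi$ if there are fewer than two. Let $\sigma$ be its slope. We claim that
\[
\pi_j-\pi_{j'}=\sigma_j-\sigma_{j'}
\]
for any layers $j,j'$ that contain $b$ and are met by $J$. This is clear if $\sigma=\pi$. Otherwise take a column of $J$ in each of the two layers. If they differ on $b$, use (iii). If they agree, apply (iii) to each of them together with a third column of $J$ that differs from them on $b$.

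Hence $\pi$ solves the constraints of \emph{all} columns whose layer is met by $J$ and whose points lie on the chosen lines. By maximality, $J$ is this set. It is determined by a set of layers and $d$ lines, so we can take $q_0=2^{\nu/2+O(\sqrt\nu)}$.

The clocked runs take total time $2^{(1-\delta/2)\nu+Ck\nu/d+O(\sqrt\nu)}$, where $C$ depends only on the enumerator. For every $k$, a large enough $d$ makes this $O(2^{(1-\delta/4)\nu})$, contradicting SETH.
\end{proof}

\section{Principles of the search}\label{s:tools}

We prove Theorem~\ref{th:alg} for any weighted digraph on $X\cup Y$ in which no arc has both ends in $X$. We still call the vertices rows and columns. Write $h=minRow$, $\rho(S)=|S\cap X|$, and $V_j=X\cup\{1,\dots,j\}$. A \emph{solution} is a maximal feasible set $S$ with $\rho(S)\ge h$. We write $S+x$ and $S-x$ for adding and removing one vertex.

Let $u,v$ be columns outside a feasible set $Z$. They may be equal, and then a $u$--$v$ path means a cycle through $u$. From now on, a walk is \emph{in $Z$} if its interior vertices are. Let $d_Z(u,v)$ be the least weight of a $u$--$v$ path in $Z$, or $\infty$ if there is none. No walk in $Z$ is lighter.

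Given $u,v$ and a threshold $\theta$, call $Z$ \emph{good} if $d_Z(u,v)\ge\theta$. Subsets of good sets are good. For a feasible set $U$ and an integer budget $\gamma\ge0$, let
\[
\cD(U,\gamma)=\{Z\subseteq U:\rho(U\setminus Z)\le\gamma\}.
\]
Our basic subproblem is to compute $\cM(U,u,v,\theta,\gamma)$, the list of maximal good subsets of $U$ that belong to $\cD(U,\gamma)$.

\subsection{Splitting at a column}

\begin{definition}[Split]
A \emph{split} is a tuple $(K,u,x,v,\theta)$ in which $x\notin K\cup\{u,v\}$ is a column, $K+x$ is feasible, and $d_K(u,v)\ge\theta$. Its \emph{left} and \emph{right} walks are the $u$--$x$ and $x$--$v$ walks in $K$. For $Z\subseteq K$, put $f(Z)=d_Z(u,x)$ and $g(Z)=d_Z(x,v)$.
\end{definition}

Note that $Z+x$ is good exactly when $f(Z)+g(Z)\ge\theta$.

\begin{lemma}\label{l:cross}
A left walk and a right walk of total weight less than $\theta$ have disjoint interiors.
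\end{lemma}
\begin{proof}
Cutting both at a common interior vertex gives a $u$--$v$ walk in $K$, of weight at least $\theta$, and a closed walk inside $K+x$, of weight at least $0$.
\end{proof}

\begin{lemma}\label{l:divide}
If $Z\subseteq K$ and $Z+x$ is good, there are $Z_1,Z_2$ with $Z_1\cap Z_2=Z$, $Z_1\cup Z_2=K$ and $f(Z_1)+g(Z_2)\ge\theta$.
\end{lemma}
\begin{proof}
Choose a real $\phi$ with $f(Z)\ge\phi$ and $g(Z)\ge\theta-\phi$. Let $A$ be the union of the interiors of the left paths lighter than $\phi$. Take $Z_1=Z\cup(K\setminus A)$ and $Z_2=Z\cup A$. Then $f(Z_1)\ge\phi$. Right paths lighter than $\theta-\phi$ avoid $A$ by Lemma~\ref{l:cross}, so $g(Z_2)\ge\theta-\phi$.
\end{proof}

There may be exponentially many ways to divide $\theta$ between the two sides. The next lemma lets us charge the useful ones to solutions. Fix budgets $\gamma_1,\gamma_2$ and a set $F\subseteq K$ that contains all rows of $K$. Put
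\[
\mathcal A=\{f(Z):Z\in\cD(F,\gamma_1)\},\qquad\mathcal B=\{g(Z):Z\in\cD(K,\gamma_2)\}.
\]
Call $a$ a \emph{corner} if, for some $b\in\mathcal B$, it is the least member of $\mathcal A$ with $a+b\ge\theta$.

\begin{lemma}\label{l:corner}
For every corner $a$ there is $Z_0\in\cD(K,\gamma_1+\gamma_2)$ such that $Z_0+x$ is good, and $f(Z\cap F)=a$ whenever $Z_0\subseteq Z\subseteq K$ and $Z+x$ is good.
\end{lemma}
\begin{proof}
Take the least $b\in\mathcal B$ with $a+b\ge\theta$. Then $a$ is still least for this $b$. Choose $Z_1\in\cD(F,\gamma_1)$ and $Z_2\in\cD(K,\gamma_2)$ with $f(Z_1)=a$ and $g(Z_2)=b$. Let $D\subseteq Z_1$ and $R\subseteq Z_2$ be the interiors of paths attaining these values, taken empty for an infinite value. Let $B$ be the union of the interiors of the right paths of weight at most $b$. By Lemma~\ref{l:cross},
\begin{equation}\label{e:B}
f(Z)+b\ge\theta\quad\text{implies}\quad f(Z\cup B)+b\ge\theta .
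\end{equation}
Similarly $a+g(Z_2\cup D)\ge\theta$, so $g(Z_2\cup D)=b$ by the choice of $b$. Adding vertices outside $B$ does not change this value. We may thus assume $Z_2\supseteq D\cup(K\setminus B)$.

Put $Z_0=(Z_1\cap Z_2)\cup R$. It omits at most $\gamma_1+\gamma_2$ rows of $K$, and $g(Z_0)=b$. Since $Z_0\subseteq Z_1\cup B$, \eqref{e:B} shows that $Z_0+x$ is good.

Now let $Z$ be as in the statement. Then $f(Z)+b\ge f(Z)+g(Z)\ge\theta$. The set $Z'=(Z\cup B)\cap F$ contains $Z_1$, so $f(Z')\in\mathcal A$. By \eqref{e:B} and the minimality of $a$, we get $f(Z')\ge a$. Finally, $D\subseteq Z\cap F\subseteq Z'$ gives $f(Z\cap F)=a$.
\end{proof}

\subsection{The largest distance below a threshold}

To move from one corner to the next, we need the largest attainable distance below a threshold. The list of maximal good sets serves as the state space of a dynamic program for it.

\begin{lemma}\label{l:pred}
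Suppose that $U$ is not good and that $\cM=\cM(U,u,v,\theta,\gamma)$ is given. In time $(|\cM|+1)^3N^{O(1)}$ one can find $Z\in\cD(U,\gamma)$ that maximizes $d_Z(u,v)$ subject to $d_Z(u,v)<\theta$.
\end{lemma}
\begin{proof}
Let $p$ be the maximum. A \emph{hop} is an arc between two columns, or two arcs through a row. Every path between columns is a sequence of hops.

Let $\Gamma$ be such a path in $U$. Call it \emph{taut} if no path with the same ends in the interior of $\Gamma$ is lighter. Let $\sh(\Gamma)$ be the set of rows of $U$ that shortcut $\Gamma$: they give a hop from a column of $\Gamma$ to a later one that is lighter than the corresponding part of $\Gamma$. Let $Z(\Gamma)$ consist of the interior columns of $\Gamma$ and the rows of $U$ outside $\sh(\Gamma)$.

If $\Gamma$ is taut, then it is a lightest path in $Z(\Gamma)$. Indeed, none of its own rows is in $\sh(\Gamma)$. Label its columns by the weights of its prefixes. Every hop available in $Z(\Gamma)$ weighs at least the increase in label. For forward hops this follows from the definitions, and for backward hops from the feasibility of $U$.

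Conversely, a lightest path in a set $Z$ is taut, and no row of $Z$ shortcuts it. So $p$ is the largest weight below $\theta$ of a taut $u$--$v$ path with $|\sh(\Gamma)|\le\gamma$. Call such a path of weight $p$ \emph{optimal}. It suffices to find one and return $Z(\Gamma)$.

\emph{The dynamic program.} Let $\mathcal P_1$ consist of the taut one-hop paths from $u$ to columns of $U$. In round $i=1,\dots,m$, consider every $K\in\cM$, every column $x\in U\setminus K$, every $\gamma_1\le\gamma$, and every
\[
\tau\in\{d_{Z\cap K}(u,x):Z\in\cM\}\cup\{\infty\}.
\]
Among the $u$--$x$ paths $D\in\mathcal P_i$ in $K$ with $|\sh(D)\cap K|\le\gamma_1$ and weight below $\tau$, keep a heaviest one, if any. Let $\mathcal P_{i+1}$ consist of the taut one-hop extensions of kept paths to columns of $U$. We examine all one-hop $u$--$v$ paths and all one-hop extensions of kept paths to $v$.

Each $\mathcal P_i$ has $(|\cM|+1)^2N^{O(1)}$ members. Sorting the eligible ones by weight for each $(K,x,\gamma_1)$ gives the time bound.

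\emph{Correctness.} Consider optimal paths with the fewest hops. If they have one hop, they are examined. Otherwise their first hops lie in $\mathcal P_1$. Suppose that $\Gamma=DR$ is such a path, with $D\in\mathcal P_i$ ending at $x$. We show that $D'R$ is optimal for some path $D'$ kept in round $i$. It has the same number of hops, and subpaths of taut paths are taut, so induction finishes the proof.

The set $Z(\Gamma)-x$ is good. Otherwise its distance would be $p$, and it would contain an optimal path with fewer hops. So it lies in some $K\in\cM$, and $x\notin K$. Consider the split $(K,u,x,v,\theta)$ with $F=K$.

Let $a$ and $b$ be the weights of $D$ and $R$. Put $\gamma_1=|\sh(D)\cap K|$ and $\gamma_2=|\sh(R)\cap K|$. Rows in these two sets lie on left paths lighter than $a$ and right paths lighter than $b$, respectively. By Lemma~\ref{l:cross}, the sets are disjoint. Both are contained in $\sh(\Gamma)$, as are the rows of $U\setminus K$. Thus
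\begin{equation}\label{e:bud}
\rho(U\setminus K)+\gamma_1+\gamma_2\le\gamma .
\end{equation}

We have $b=g(Z(R)\cap K)\in\mathcal B$. Let $\tau$ be the least member of $\mathcal A$ with $\tau+b\ge\theta$, or $\infty$ if there is none. By Lemma~\ref{l:corner} and \eqref{e:bud}, this $\tau$ is among the values tried. Since $D$ is eligible, a path $D'$ of weight $a'$ with $a\le a'<\tau$ is kept. As $a'=f(Z(D')\cap K)\in\mathcal A$, we get $a'+b<\theta$.

Let $Z'$ consist of the interior columns of $D'$ and $R$, and the rows of $K$ outside $\sh(D')\cup\sh(R)$. By Lemma~\ref{l:cross}, left paths of weight at most $a'$ avoid right paths of weight at most $b$. Hence $D'$ and $R$ are paths in $Z'$ with disjoint interiors. Also, any left path in $Z'$ of weight at most $a'$ is in $Z(D')$, so $f(Z')=a'$. Symmetrically, $g(Z')=b$.

So $D'R$ is a lightest path in $Z'+x$, which belongs to $\cD(U,\gamma)$ by \eqref{e:bud}. Its weight lies in $[p,\theta)$, and it is therefore optimal.
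\end{proof}

\section{An output-polynomial algorithm}\label{s:alg}

A direct recursion on splits could lose a factor of $q$ at each of $m$ levels. To prevent this, we enlarge every subproblem to one described by two solutions of the whole instance, and store its answer in a table. Let $\Max(S)$ denote a greedy extension of a feasible set $S$ to a maximal feasible set.

Algorithm~\ref{a:cuts} computes $\cM(U,u,v,\theta,\gamma)$. If $U$ is not good, the caller must supply a \emph{context} $C\subseteq V\setminus\{u,v\}$ such that:
\begin{itemize}
\item[(C1)] $U\cup C\cup\{u,v\}$ becomes feasible when $u$ is removed, and also when $v$ is removed;
\item[(C2)] $\rho(C)\ge h+\gamma$, and all rows of $C$ belong to $U$;
\item[(C3)] $d_C(v,u)=-\theta$ if $u\ne v$, and $\theta=0$ if $u=v$.
\end{itemize}
In the inner loop, $f$ and $g$ refer to the split $(K,u,x,v,\theta)$. Duplicates are removed from every list.

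\begin{algorithm}[htb]
\caption{$\mathrm{Cuts}(U,u,v,\theta,\gamma,C)$}\label{a:cuts}
\begin{algorithmic}[1]
\small
\STATE \textbf{if} $d_U(u,v)\ge\theta$ \textbf{then return} $\{U\}$
\STATE $S\leftarrow U\cup C\cup\{u,v\}$; \ $W\leftarrow(\Max(S-u)\cap\Max(S-v))\setminus\{u,v\}$
\STATE $k\leftarrow$ largest column of $U$ ($0$ if none); \ $F\leftarrow W\cap V_k$
\STATE $A\leftarrow$ union of the interiors of the $u$--$v$ walks in $W$ lighter than $\theta$; \ $\gamma^*\leftarrow\rho(C\cup A)-h$
\IF{no entry $(\cM^*,lo,hi)$ with key $(u,v,W,k,\gamma^*)$ has $lo<\theta\le hi$}
 \STATE $P\leftarrow$ interior of a lightest $v$--$u$ path in $C$ (empty if $u=v$); \ $E\leftarrow(A\cap F)\cup(C\cap X)$
 \STATE $\mathcal K\leftarrow\cM(E\cap X,u,v,\theta,\gamma^*)$, computed directly
 \FOR{each column $x\in E$, in increasing order}
  \STATE $\mathcal N\leftarrow\mathcal K$
  \FOR{each $K\in\mathcal K$ and all budgets with $\gamma_1+\gamma_2=\gamma^*-\rho(E\setminus K)$}
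   \STATE $\mathcal R\leftarrow\{K\}$
   \WHILE{$\mathcal R\ne\emptyset$}
    \STATE $R\leftarrow$ a member of $\mathcal R$ with least $g$
    \STATE $\mathcal L\leftarrow\mathrm{Cuts}(K,u,x,\theta-g(R),\gamma_1,(R\cup P\cup\{v\})-u)$
    \STATE add $(L\cap R')+x$ to $\mathcal N$ for all $L\in\mathcal L$ and $R'\in\mathcal R$
    \STATE \textbf{if} $f(K)+g(R)\ge\theta$ \textbf{then} leave the while loop
    \STATE $D\leftarrow$ a member of $\cD(K,\gamma_1)$ with largest $f(D)<\theta-g(R)$ \COMMENT{Lemma~\ref{l:pred}}
    \STATE $\mathcal R\leftarrow\mathrm{Cuts}(K,x,v,\theta-f(D),\gamma_2,(D\cup P\cup\{u\})-v)$
   \ENDWHILE
  \ENDFOR
  \STATE $\mathcal K\leftarrow$ members of $\mathcal N$ that are maximal good subsets of $E\cap V_x$
 \ENDFOR
 \STATE $\cM^*\leftarrow\{K\cup(F\setminus E):K\in\mathcal K\}$; \ $hi\leftarrow\min_{Z\in\cM^*}d_Z(u,v)$ ($\infty$ if empty)
 \STATE $lo\leftarrow$ largest $d_Z(u,v)<\theta$ over $Z\in\cD(F,\gamma^*)$; \ store $(\cM^*,lo,hi)$ \COMMENT{Lemma~\ref{l:pred}}
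\ENDIF
\RETURN those sets $Z\cap U$, $Z\in\cM^*$, that are maximal good subsets of $U$ and lie in $\cD(U,\gamma)$
\end{algorithmic}
\end{algorithm}

The set $A$ is found by shortest-path computations. In line~7, every path has one hop, so there is at most one maximal good set and it is found directly.

\begin{lemma}\label{l:cuts}
Algorithm~\ref{a:cuts} is correct, and its recursive calls have valid contexts. The lists $\mathcal K$ and $\cM^*$, and the returned list, have at most $q$ members. Each while loop makes at most $q+1$ passes.
\end{lemma}
\begin{proof}
We use induction on $k$, which decreases in every recursive call. Note that $U\cup C\subseteq W$, and that (C1) holds with $W$ in place of $U\cup C$.

(1) \emph{Good sets extend to solutions.} We claim that, for $Z\subseteq E$,
\begin{equation}\label{e:ctx}
Z\text{ is good}\iff Z\cup P\cup\{u,v\}\text{ is feasible}.
\end{equation}
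This is immediate if $u=v$. Otherwise $(W,u,v,u,0)$ is a split. By Lemma~\ref{l:cross}, the $v$--$u$ paths in $W$ of weight at most $-\theta$ avoid $A$. Hence $P\cap A=\emptyset$ and $d_{C\cup A}(v,u)=d_{Z\cup P}(v,u)=-\theta$. A negative cycle must pass through both $u$ and $v$. So one exists exactly when $Z\cup P$ contains a $u$--$v$ path lighter than $\theta$. Such a path is in $A$, and hence in $Z$. This proves \eqref{e:ctx}.

We have $\rho(E)=h+\gamma^*$. So every $K\in\cM(E\cap V_x,u,v,\theta,\gamma^*)$ extends, together with $P\cup\{u,v\}$, to a solution. By \eqref{e:ctx}, that solution meets $E\cap V_x$ exactly in $K$. There are thus at most $q$ such sets $K$.

(2) \emph{Contexts.} Consider the call in line~14, with $f(K)<\theta-g(R)$, and let $C'$ be its context. The call in line~18 is symmetric under reversal of all arcs. Since $x\in A$, we have $x\notin C'$. Condition (C1) follows from \eqref{e:ctx} applied to $K$, and from the feasibility of $(W\cup\{u,v\})-u$.

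For (C2), $\rho(C')\ge\rho(K)-\gamma_2=h+\gamma_1$. The rows of $P$ lie in $E\setminus A$, so they belong to $K$ by maximality.

For (C3) we need $d_{C'}(x,u)=g(R)-\theta$. This is immediate if $u=v$. Otherwise, a walk through $R$, then $v$, then $P$ attains this value. Suppose that a path $\Pi$ is lighter, and let $\Gamma$ be a lightest left path. If $\Pi$ avoids $v$, then $\Gamma\Pi$ is a negative closed walk inside $W+u$, which is impossible. So $\Pi$ passes through $v$. Its part after $v$ weighs at least $-\theta$, so its part $\Pi_1$ before $v$ is lighter than $g(R)$. Then $\Gamma\Pi_1$ is lighter than $\theta$, and it is in $A$. Hence $\Pi_1$ avoids $P$ and is in $R$, contradicting the definition of $g(R)$.

(3) \emph{Adding a column.} We show that $\mathcal K=\cM(E\cap V_x,u,v,\theta,\gamma^*)$ after column $x$ is processed. Every set added in line~15 is good and within budget. Members of the new list that avoid $x$ were in the old list.

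Let $Z+x$ be a member of the new list, with $x\notin Z$. Then $Z\subseteq K$ for some $K$ in the old list. Lemma~\ref{l:divide} gives $Z_1\in\cD(K,\gamma_1)$ and $Z_2\in\cD(K,\gamma_2)$ for one of the budget pairs tried. Initially, $Z_2$ is contained in a member of $\mathcal R$. If $f(Z_1)+g(R)\ge\theta$, line~15 adds a good superset of $Z+x$, which must be $Z+x$ itself. Otherwise the loop continues and $f(Z_1)\le f(D)$. Then $g(Z_2)\ge\theta-f(D)$, so $Z_2$ is contained in a member of the next $\mathcal R$. The loop therefore cannot end before adding $Z+x$.

(4) \emph{Number of passes.} From the second pass on, $\mathcal L$ contains a superset of the previous $D$. So the least value of $f$ on $\mathcal L$ exists, and it is a corner for $F=K$. These values strictly decrease, since each is at most the previous $f(D)$, which was below the previous threshold. By Lemma~\ref{l:corner}, each corner equals $f(K'\cap K)$ for some $K'\in\cM(E\cap V_x,u,v,\theta,\gamma^*)$. By (1), there are at most $q$ corners.

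(5) \emph{The returned list.} Since $F\setminus E$ avoids $A$, we get $\cM^*=\cM(F,u,v,\theta,\gamma^*)$. No set in $\cD(F,\gamma^*)$ has a distance strictly between $lo$ and $hi$. So the stored list is valid for all thresholds in $(lo,hi]$.

Finally, let $Z\in\cM(U,u,v,\theta,\gamma)$. Then $Z\cup(F\setminus A)$ is good. By (C2), the number of rows of $F$ that it omits is at most
\[
\rho(A\setminus C)+\rho(C\setminus Z)\le\rho(A\setminus C)+\gamma\le\gamma^* .
\]
So it lies in a member of $\cM^*$, whose intersection with $U$ is $Z$.
\end{proof}

The main program starts with $\mathcal S_0=\{X\}$. For $x=1,\dots,m$, its candidates are the sets $S\in\mathcal S_{x-1}$ and, for each such $S$, the sets $Z+x$ with
\[
Z\in\mathrm{Cuts}(S,x,x,0,\rho(S)-h,S).
\]
The list $\mathcal S_x$ consists of the distinct candidates that are maximal feasible subsets of $V_x$. The output is $\mathcal S_m$.

\medskip
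\noindent\textbf{Worst-case complexity.} By (C2), both sets $\Max(\cdot)$ in line~2 are solutions. So there are $q^2N^{O(1)}$ keys.

Fix a key. If $u=v$, it has one entry, because $\theta=0$. Let $u\ne v$. A new entry is stored only when no earlier interval contains $\theta$. Thus at most one entry has an empty list, and the others have distinct values $hi$. Each such value is a corner of the split $(W,u,v,u,0)$, with the set $F$, the budgets $\gamma^*$ and $\rho(W)-h-\gamma^*$, and $b=d_{C\cup A}(v,u)=-\theta$. The set $Z_0\cup\{u,v\}$ from Lemma~\ref{l:corner} is feasible and has at least $h$ rows. It therefore lies in a solution $S$, and $hi=d_{S\cap F}(u,v)$. So a key has at most $q+1$ entries.

Creating an entry takes $q^2N^{O(1)}$ passes of the while loop. Each pass costs $q^3N^{O(1)}$, not counting the creation of other entries. By (C3), every threshold that survives line~1 is zero or minus a path weight, so all numbers have polynomial length. With $q^3N^{O(1)}$ entries, the total time is $q^8N^{O(1)}$.

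\begin{proof}[Proof of Theorem~\ref{th:alg}]
(1) \emph{Correctness.} The calls of the main program satisfy (C1)--(C3). By Lemma~\ref{l:cuts}, every candidate is feasible and has at least $h$ rows.

(2) \emph{Completeness.} Let $S'$ be a maximal feasible subset of $V_x$ with at least $h$ rows. By induction, $S'-x$ lies in some $S\in\mathcal S_{x-1}$. If $x\notin S'$, then $S'=S$. Otherwise the call for $S$ returns $S'-x$.

(3) \emph{Non-redundancy.} Only distinct maximal candidates are kept.

(4) \emph{Runtime.} Distinct members of $\mathcal S_x$ extend to distinct solutions, so $|\mathcal S_x|\le q$. The bound above therefore covers the whole run.

For the incremental bound we use time limits, in the spirit of \cite{BI}. Choose a vertex $z$, taking a row if any remains, and form two smaller instances. The first deletes $z$. The second eliminates $z$ by replacing each $w(y,y')$, loops included, with $\min\{w(y,y'),w(y,z)+w(z,y')\}$. It lowers a positive $h$ by one if $z$ is a row. We regard the second instance as having no solutions if $z$ has a negative loop, and either instance as having none if its $h$ exceeds its number of rows. Neither has an arc between rows.

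The solutions of the second instance correspond to the solutions containing $z$. Those of the first extend to distinct solutions, and include all solutions avoiding $z$.

Given $t$, run the algorithm for the time allowed on $2t$ solutions. If it finishes, we have them all. Otherwise try both smaller instances with the same limit, and descend into one that does not finish. We reach an instance with more than $2t$ solutions whose two smaller instances both finish. One of them has more than $t$ solutions, and these extend to distinct solutions of the original instance. Doing this for $t=1,2,4,\dots$ and reporting only new solutions gives the claimed bound.
\end{proof}

\section{Concluding remarks}\label{s:end}

For CVC biclusters, the symbol table could be replaced by a canonicity test \cite{VZ}. With one unknown offset per row, a table still gives output-polynomial time. Under the Pilipczuk--Wrochna conjecture, however, no method with polynomial memory can do so. Under the hyperclique hypothesis, time linear in the number of biclusters is also out of reach.

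The algorithm is meant as a complexity result and has not been implemented. With $minRow$ as part of the input, the best exponent of $q$ lies between $2$, under SETH, and $8$. Determining it is open. Our lower bounds use the freedom in choosing the offsets, and they do not cover pClusters. It would also be useful to know whether polynomial memory is compatible with quasi-polynomial time in $q$ and $N$.

\end{document}
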